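# The number of sampled nodes needed for blinded two-sample tests of sparse two-community block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes must be sampled to detect a small difference between two sparse networks with the same unknown communities. Both networks follow a symmetric two-community stochastic block model with mean degree $1\le d=O(\log n)$, and their community strengths are $\theta+\delta$ and $\theta-\delta$. We assume that $\theta$ is fixed, that $2d\theta^4\ge 1+\kappa$, and that $n^{-1/2+\kappa}\le\delta\le(\log n)^{-3}$ for a fixed $\kappa>0$. A sampling design is *blinded* if it chooses nodes adaptively from the pooled network, without looking at which network an edge came from. Up to logarithmic factors, the number of nodes that is necessary and sufficient for blinded designs is
$$n\,(n\delta^2)^{-a},\qquad a=\frac{\log(2d\theta^4)}{2\log(2d\theta^2)}.$$
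A snowball design tuned to $(d,\theta,\delta)$ attains this bound, and its test statistic has an exact conditional null distribution. For unrestricted designs we prove the lower bound with $\theta$ replaced by $\sqrt\theta$ in $a$. When $d\to\infty$, the answer over all designs is therefore $n^{1/2+o(1)}/\delta$.

## 1. Introduction

Several relations are often recorded on one population, and it is natural to ask whether they have the same structure. The stochastic block model [1] makes this question precise: each node belongs to a community, and the probability of an edge depends on the communities of its endpoints. In a large population, the main cost of such a study may be the number of nodes whose connections have to be collected.

Two-sample tests for fully observed networks have been studied extensively. Ghoshdastidar et al. [2] found minimax separation rates for inhomogeneous random graphs. Gangrade et al. [3] treated changes of membership, and Jin et al. [4] treated degree-corrected mixed-membership models.

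Wu and Hu [5] test whether two block models with common memberships have the same edge probability matrix. They build on the maximum entry-wise deviation of [6], and they handle sparsity by averaging deviations over randomly drawn nodes. Their power theorem requires the two matrices to differ by at least order $n^{-1/2}$ in some entry, which cannot happen when the entries are $O(\log n/n)$. Their procedure also estimates the memberships from the whole network. We ask how far a test built on sampled nodes can go. If it has no access to the other nodes, how many must it sample to detect a given difference?

The closest lower bounds come from property testing. Goldreich and Ron [7] showed that order $\sqrt n$ queries are needed to test expansion. Yoshida [8] and Chiplunkar et al. [9] went beyond this scale. In particular, [9] shows that $n^{1/2+\Theta(\varepsilon)}$ node queries are needed to tell parities with noise $\varepsilon$ from uniform signs on a random regular graph. Wan and Xu [10] give a bound of order $\sqrt n$ for a related edge-labelled model. These results compare a planted model with a model that has no communities, and the constant in the exponent of [9] is left undetermined. Query budgets for exact recovery are studied in [11], and likelihood inference from snowball samples [12] in [13].

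In our problem both hypotheses contain strong communities, and they differ by an amount that tends to zero. For the symmetric two-community model with $2d\theta^4>1$, we determine the trade-off between this difference and the number of sampled nodes, up to logarithmic factors, over all blinded adaptive designs. In the range of $\delta$ that we cover, the smallest difference detectable with $m$ nodes is
$$\delta= n^{-1/2}\left(\frac nm\right)^{\log(2d\theta^2)/\log(2d\theta^4)}$$
up to logarithmic factors. It thus decreases faster than $1/m$. For designs that are not blinded we prove a weaker lower bound, whose exponent is also greater than one and is asymptotically sharp when $d\to\infty$.

Our test uses the persistence of a seed's label along a branching process [14] and a spectral comparison of seeds, an idea that appears in [9, 15]. The lower bounds start from a Fourier expansion for signed graphs, as in [9]. We combine it with a bound on weighted cycles in an adaptively explored graph and with an adaptive form of Bonami's inequality [16]. The passage to small $\delta$ uses the strong data processing inequality of [17], in the spirit of [18]. For unrestricted designs we use the random-cluster representation [19] instead.

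Section 2 sets up the problem and shows that uniform sampling fails. Section 3 gives the test and the main theorems, Section 4 evaluates the exponents, and Section 5 concludes. All proofs are in the supplementary material.

## 2. Two-sample test problem on sampled nodes

Each node $u\in\{1,\dots,n\}$ has an unknown label $\sigma_u\in\{\pm1\}$. Given the labels, the symmetric adjacency matrices $A_1,A_2$ have zero diagonals and independent Bernoulli entries above the diagonal, with means
$$P_{\ell,uv}=\frac dn\,(1+\theta_\ell\sigma_u\sigma_v),\qquad \ell=1,2 .$$
The community-wise edge probability matrix $B_\ell$ therefore has entries $d(1\pm\theta_\ell)/n$. We test
$$H_0:\ \theta_1=\theta_2=\theta\qquad\text{vs}\qquad H_1:\ \theta_1=\theta+\delta,\quad \theta_2=\theta-\delta. \tag{1}$$
Under $H_1$ we have $\max_{k,l}|B_{1,kl}-B_{2,kl}|=2d\delta/n$. The *pooled network* is $A=A_1+A_2$, and its mean degree is $D=2d$.

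Sampling a node reveals its row in both $A_1$ and $A_2$. A *design* of size $m$ samples at most $m$ nodes in turn. Each choice may depend on all rows revealed so far and on independent randomness. The design is *blinded* if its choices depend on the revealed rows only through $A$. In either case the final test may be any function of the sample, including both sets of rows.

For lower bounds the labels are independent uniform signs. We call a class of designs *powerless* if the total variation distance between the laws of the sample under $H_0$ and $H_1$ tends to zero, uniformly over the class. Every test then has power at most its size plus $o(1)$, even if it knows $d,\theta$ and $\delta$.

Drawing nodes uniformly at random gives essentially no saving.

**Proposition 1.** *Let $d\ge1$ and $m=o(n/d^2)$. Designs of size $m$ that choose their nodes independently of the labels and the networks are powerless.*

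## 3. Snowball sampling method

We make two assumptions, in which $\theta\in(0,1)$ and $\kappa\in(0,1/2)$ are fixed.

**Assumption 1.** $1\le d\le\kappa^{-1}\log n$ and $D\theta^4\ge1+\kappa$.

**Assumption 2.** $n^{-1/2+\kappa}\le\delta\le(\log n)^{-3}$.

Define
$$a=\frac{\log(D\theta^4)}{2\log(D\theta^2)},\qquad a'=\frac{\log(D\theta^2)}{2\log(D\theta)},\qquad m_*=n(n\delta^2)^{-a},\qquad m_*'=n(n\delta^2)^{-a'} .$$
Then $a<a'<1/2$, and $a$ is bounded below by a positive constant. For a large constant $C_0$, put
$$k=\big\lceil\delta^{-2}(\log n)^{C_0}\big\rceil,\qquad r=\left\lfloor\frac{\log(\sqrt n\,\delta)}{\log(D\theta^2)}\right\rfloor .$$
The procedure has three steps.

1. Take any set $U_0$ of $k$ seeds. Having sampled $U_j$, let $U_{j+1}$ consist of the nodes $v\notin U_0\cup\dots\cup U_j$ with $\sum_{u\in U_j}A_{uv}=1$. Such a node inherits the seed of its neighbour in $U_j$. Sample the waves $U_0,\dots,U_r$. If this would require more than $kD^r\log n$ nodes, stop and set $T=0$.

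2. Group the nodes of $U_r$ by seed, and split each group into as few *cells* of size at most $\lceil D^r\rceil$ as possible. Let $X$ be the node-by-cell incidence matrix. Let $\bar A$ be the matrix on $U_r$ with entries $A_{uv}-D/n$ and zero diagonal. Compute a unit eigenvector $\hat z$ for the largest eigenvalue of $X^\top\bar AX$. Let $\hat\sigma_u\in\{\pm1\}$ be the sign of its entry at the cell of $u$.

3. With sums over the pairs $u<v$ in $U_r$, and with $0/0=0$, set
$$T=\frac{\sum\hat\sigma_u\hat\sigma_v\,(A_{1,uv}-A_{2,uv})}{\big(\sum|A_{1,uv}-A_{2,uv}|\big)^{1/2}} .$$

This design is blinded. Its level does not depend on the block model or on the tuning.

**Theorem 1.** *Let $A_1,A_2$ be independent networks with independent edges and any common edge probability matrix $P_1=P_2$. Given $A$, the statistic $T$ is either zero or a sum of independent uniform signs divided by the square root of their number. In particular, $P(|T|>t)\le2e^{-t^2/2}$ for every $n$ and every $t>0$.*

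In the next three theorems, Assumptions 1 and 2 hold, and $C_0$ is sufficiently large in terms of $\theta$ and $\kappa$.

**Theorem 2.** *The procedure samples at most $2m_*(\log n)^{C_0+1}$ nodes. Suppose that $\theta_1=\theta+\delta'$ and $\theta_2=\theta-\delta'$ with $\delta\le\delta'\le1-\theta$. Then $T\to\infty$ in probability, uniformly over such $\delta'$ and over all labels with $|\sum_u\sigma_u|\le\sqrt n\log n$.*

Our main result is the matching lower bound.

**Theorem 3.** *Blinded designs of size $m\le m_*(\log n)^{-C_0}$ are powerless.*

**Theorem 4.** *All designs of size $m\le m_*'(\log n)^{-C_0}$ are powerless.*

Uniform labels satisfy the balance condition of Theorem 2 with probability tending to one. Theorems 3 and 4 are therefore also minimax lower bounds over the labels allowed there.

If $d\to\infty$, as is assumed in [5], then $a$ and $a'$ both tend to $1/2$. Theorems 2 and 4 then show that $n^{1/2+o(1)}/\delta$ nodes are necessary and sufficient among all designs.

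The following heuristic explains the exponent. After $r$ waves a seed has about $D^r$ descendants, whose labels sum to about $\pm(D\theta)^r$. The edges between two such families reveal their relative sign with squared signal-to-noise ratio about $(D\theta^2)^{2r}/n$. So $k$ families can be aligned once $k(D\theta^2)^{2r}$ exceeds $n$. At that point the sample is worth about $k$ independent observations, which requires $k\approx\delta^{-2}$ and gives $kD^r\approx m_*$.

## 4. Numerical illustration

The table evaluates the bounds for $\theta=2^{-1/2}$ and $\delta=n^{-1/4}$, ignoring factors $n^{o(1)}$. The entries come from the formulas above, not from simulation. Uniform sampling needs $n^{1-o(1)}$ nodes in every row.

| $d$ | $a$ | $a'$ | Blinded designs: necessary and sufficient | All designs: necessary |
|---|---|---|---|---|
| $4$ | $1/4$ | $2/5$ | $n^{7/8}$ | $n^{4/5}$ |
| $8$ | $1/3$ | $3/7$ | $n^{5/6}$ | $n^{11/14}$ |
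| $16$ | $3/8$ | $4/9$ | $n^{13/16}$ | $n^{7/9}$ |
| $\log n$ | $\to1/2$ | $\to1/2$ | $n^{3/4}$ | $n^{3/4}$ |

## 5. Conclusion

For symmetric two-community models satisfying Assumptions 1 and 2, we have found, up to logarithmic factors, how many nodes a blinded design needs for a two-sample test. At bounded degree we have not determined whether unblinding helps: the exponent for unrestricted designs lies between $a$ and $a'$. The power guarantee also uses $d$ and $\theta$ for tuning, although the level does not. Removing this tuning and treating more than two communities remain open.

## Supplementary material

Write $\rho=d/n$, $\eta=1/\log n$ and $\epsilon=(\log n)^{-C_0}$, and let $n$ be large. Constants $C$ depend only on $\theta$ and $\kappa$, and never on $C_0$. We write $x\lesssim y$ for $x\le y(\log n)^C$. "With high probability" (whp) means with probability tending to one. Matrix norms are operator norms.

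### S1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Fix the sampled set $Q$. We compare either hypothesis with two independent Erdős–Rényi graphs of edge probability $\rho$. Let $\tau_u$ be independent uniform signs, let $\tau_Q=\sum_{u\in Q}\tau_u$, and let $\beta=\rho(\theta_1^2+\theta_2^2)/(1-\rho)\le4\rho$. With the inner product taken over the pairs that meet $Q$,
$$1+\chi^2=E\prod_{\ell}\prod_{uv}\Big(1+\frac{\rho\theta_\ell^2}{1-\rho}\tau_u\tau_v\Big)\le Ee^{\beta\tau_Q^2/2+\beta\tau_Q\tau_{Q^c}}\le Ee^{(\beta+n\beta^2)\tau_Q^2/2}\le\{1-m(\beta+n\beta^2)\}^{-1/2}.$$
This tends to one, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 1.* The set $U_r$, the signs $\hat\sigma$ and the denominator of $T$ are functions of $A$. Given $A$, the difference $A_{1,uv}-A_{2,uv}$ is zero unless $A_{uv}=1$. The nonzero differences are independent uniform signs. The tail bound is Hoeffding's inequality. ∎

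### S2. Proof of Theorem 2

Fix the labels, and put $N=kD^r$ and $b=\lceil D^r\rceil$. The definition of $r$ gives $D^r\le(n\delta^2)^{1-a}$ and $(D\theta^2)^{2r}\ge n\delta^2/D^2$. Also $\theta^{-4r}\le D^r\le n$. Hence
$$N\le 2m_*/\epsilon,\qquad\theta^{-r}\le n^{1/4},\qquad\rho bN\theta^{4r}\ge\frac1{2D\epsilon}. \tag{2}$$
The first inequality gives the bound on the sample size. It also shows that $N/n$ is at most a negative power of $n$.

**Step 1: the waves.** Ignore the stopping rule for now. Let
$$N_j=|U_j|,\qquad M_j=\sum_{u\in U_j}\sigma_u,\qquad L_j=\sum_{u\in U_j}\sigma_{\mathrm{seed}(u)}\sigma_u .$$
We show that whp, for all $j\le r$,
$$N_j\le(1+\eta)^jkD^j,\qquad|M_j|\le(1+\eta)^jk(D\theta)^j,\qquad L_j\ge(1-\eta)^jk(D\theta)^j. \tag{3}$$
Since $r\le 2\log n$, the factors $(1\pm\eta)^j$ lie between two positive constants.

The bounds hold for $j=0$. Suppose they hold up to $j<r$, and condition on the rows of $U_0,\dots,U_{j-1}$. Let $R$ be the complement of $U_0\cup\dots\cup U_j$, and let $\sigma_R=\sum_{v\in R}\sigma_v$. Then $|R|\ge n-CN$ and $|\sigma_R|\lesssim\sqrt n+k(D\theta)^j$.

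The pairs between $U_j$ and $R$ have not been revealed, so the nodes of $R$ behave independently. A node $v\in R$ joins $U_{j+1}$ through a given $u\in U_j$ with probability
$$2\rho\,e^{-2\rho N_j}(1+\theta\sigma_u\sigma_v)\{1+O(\rho+\rho|M_j|)\}.$$
Put $\alpha=e^{-2\rho N_j}|R|/n=1-o(\eta)$ and $\Delta=\rho N_j(|\sigma_R|+d+d|M_j|)$. Summing over $u$ and $v$, the conditional means of $N_{j+1}$, $M_{j+1}$ and $L_{j+1}$ are
$$\alpha DN_j+O(\Delta),\qquad\alpha D\theta M_j+O(\Delta),\qquad\alpha D\theta L_j+O(\Delta).$$
We have $\Delta/\{k(D\theta)^j\}\lesssim\theta^{-r}n^{-1/2}+N/n$, so this ratio is $o(\eta)$ by (2).

Each conditional variance is at most $CkD^{j+1}$. By Chebyshev's inequality and $D\theta^2>1$, (3) fails at $j+1$ with probability at most $C/(\eta^2k)$. Since $k\ge(\log n)^6$, a union bound proves (3). In particular, whp the waves contain at most $CN$ nodes, and the stopping rule is not invoked.

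**Step 2: the signs.** Condition on the rows of $U_0,\dots,U_{r-1}$ and assume (3). The pairs inside $U_r$ keep their original law. The number of cells is $k'\le k+N_r/b\le Ck$. The vector $\mu=X^\top\sigma$ of cell sums satisfies $\|\mu\|_1\ge L_r\ge N\theta^r/C$.

We use the matrix Bernstein inequality [20] in the following form. Let $Z_i$ be independent, centred, symmetric matrices of dimension at most $n$ and bounded norm, and let $v=\|\sum EZ_i^2\|$. Then whp $\|\sum Z_i\|\le C(\sqrt{v\log n}+\log n)$.

Let $\zeta$ be a symmetric matrix on $U_r$ with zero diagonal and independent bounded entries of variance $O(\rho)$. For $X^\top(\zeta-E\zeta)X$ we have $v\le C\rho bN$, and $\rho bN\ge1$ by (2). Thus whp
$$\|X^\top(\zeta-E\zeta)X\|\lesssim\sqrt{\rho bN}. \tag{4}$$
Since $k'\le CN/b$, (2) also gives
$$\frac{k'\sqrt{\rho bN}}{\rho\|\mu\|_1^2}\le\frac{C}{\sqrt{\rho bN\theta^{4r}}}\lesssim\sqrt\epsilon. \tag{5}$$

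Now $E[X^\top\bar AX]=2\rho\theta(\mu\mu^\top-X^\top X)$ and $\rho\|X^\top X\|\le1$. By the Davis–Kahan theorem [21], a leading unit eigenvector moves, up to sign, by at most $2^{3/2}$ times the norm of the perturbation divided by the unperturbed eigengap. The statistic $T$ is unchanged by a global sign flip of $\hat\sigma$, so we may assume that
$$\Big\|\hat z-\frac{\mu}{\|\mu\|_2}\Big\|_2\lesssim\frac{\sqrt{\rho bN}}{\rho\|\mu\|_2^2}.$$
If cell $i$ receives the sign opposite to that of $\mu_i$, then $|\mu_i|\le|\mu_i-\|\mu\|_2\hat z_i|$. Use Cauchy–Schwarz, the bound $\|\mu\|_2\ge\|\mu\|_1/\sqrt{k'}$ and (5). The sum of $|\mu_i|$ over such cells is then $\lesssim\sqrt\epsilon\,\|\mu\|_1$. For large $C_0$ this gives
$$\sum_{u\in U_r}\hat\sigma_u\sigma_u\ge\|\mu\|_1/2. \tag{6}$$

**Step 3: the statistic.** Let $\zeta_{uv}=E[A_{1,uv}-A_{2,uv}\mid A_{uv}]/\delta'$, so that
$$\zeta_{uv}=\frac{2\rho\,\sigma_u\sigma_v\,1\{A_{uv}=1\}}{P(A_{uv}=1)} .$$
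Since $P(A_{uv}=1)\ge\rho(1-\theta)$, these variables are bounded and have variance $O(\rho)$. Their means are $2\rho\sigma_u\sigma_v$.

Apply (4) to $\zeta$, and evaluate the quadratic form at the vector of cell signs, whose squared norm is $k'$. By (5) and (6), whp the numerator of $T$ has conditional mean, given $A$, at least $\delta\rho N^2\theta^{2r}/C$. By Markov's inequality the squared denominator is whp at most $\rho N^2\log n$. Therefore whp
$$E[T\mid A]\ge\frac{(\delta^2\rho N^2\theta^{4r})^{1/2}}{C\sqrt{\log n}}\ge\frac{(\delta^2k\cdot\rho bN\theta^{4r})^{1/2}}{C\sqrt{\log n}},$$
and the right side tends to infinity by (2). Since $\mathrm{Var}(T\mid A)\le1$, the theorem follows. ∎

### S3. An enlarged experiment

For $0\le x\le\eta$ define a law $\mathbb P_x$ as follows. The labels are uniform. Each pair $e=uv$ is independently a *link* with probability $4\rho$. A link has a uniform *colour* $c_e\in\{\pm1\}$ and a *sign* $y_e\in\{\pm1\}$ with conditional mean $(\theta+xc_e)\sigma_u\sigma_v$. Positive links of colour $+1$ form $A_1$, and positive links of colour $-1$ form $A_2$.

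The two networks then have the edge probabilities of Section 2 with strengths $\theta\pm x$, but they never share an edge. Given the labels, the two models differ by at most $8\rho^2$ in total variation on each pair. A design inspects at most $mn$ pairs, so the laws of its sample differ by at most $8md^2/n=o(1)$. It therefore suffices to compare $\mathbb P_0$ with $\mathbb P_\delta$.

The design sees only positive links. Call a node *seen* if it has been sampled or is joined to a sampled node by a positive link. Fix the internal randomness of the design. Present the data to it under a uniformly random renaming of the nodes, generated as the nodes are seen. By exchangeability this does not change the law of what it observes. Whenever the design now samples an unseen node, that node is uniform among the unseen nodes.

When a node $u$ is sampled, we inspect its remaining pairs one at a time. The *record* consists of the sampled nodes, the names generated, and all links found, of either sign, with their colours and signs. It determines the sample. We use the following terms.

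- A node is *touched* if it has been sampled or lies on a recorded link.
- A new link $uv$ is a *tree link* if $v$ was untouched, and $v$ then becomes a child of $u$.
- Every other link is a *collision*.

The tree links form a rooted forest. Let $H$ be the final graph of recorded links, and let $V$ be the final set of touched nodes.

Given the record so far, the next pair is a link with probability $4\rho$. The sign of a tree link is uniform, because the label of an untouched node is independent of the record.

Let $\mathbb Q$ be the law under which all signs are independent and uniform. For a set $S$ of links, let $\partial S$ be its set of odd-degree nodes. Averaging over the labels, the likelihood ratio of the record is
$$Z(x)=\frac{d\mathbb P_x}{d\mathbb Q}=\sum_{S\subseteq H,\ \partial S=\emptyset}\ \prod_{e\in S}(\theta+xc_e)\,y_e. \tag{7}$$

### S4. Weighted cycles in the explored graph

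Let $\vartheta\in\{\theta^2,\theta\}$, and put $\omega=\vartheta+5\eta$, $\lambda=\lceil(\log n)^3\rceil$ and $\Lambda=4\lambda$. Give weight $w_e=\omega$ to each tree link and $w_e=\Lambda$ to each collision. The weight of a set of links is the product of their weights. Define
$$\Gamma=\sum_{S\subseteq H,\ \partial S=\emptyset}\ \prod_{e\in S}w_e,\qquad G=\exp\big(1+\sqrt\epsilon\,\delta^{-2}\big).$$

**Lemma 1.** *Suppose that $\vartheta=\theta^2$ and $m\le\epsilon m_*$, or that $\vartheta=\theta$ and $m\le\epsilon m_*'$. For any design of size $m$ and any $x\in[0,\eta]$, whp under $\mathbb P_x$ we have $\Gamma\le G$.*

*Proof.* Define $\nu\in(0,1)$ by $\vartheta^2=D^{-\nu}$, and put $s=(n\delta^2)^{1/(2-\nu)}$. The relevant exponent, $a$ or $a'$, equals $(1-\nu)/(2-\nu)$. Consequently
$$\frac mn\,s^{1-\nu}\le\epsilon,\qquad\frac ms\le\epsilon\delta^{-2},\qquad\vartheta^{2i}\min(s,D^i)\le s^{1-\nu}\quad(i\ge0). \tag{8}$$
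Also $m/n\le n^{-2\kappa a}$. Choose an integer $h\le C\log n$ with $\omega^h\le n^{-10}$. Then $\omega^i\le C\vartheta^i$ for $i\le h$. All paths below are self-avoiding.

For a finite adapted sequence $\xi_t\ge0$, call $\mathsf C=\sum_tE[\xi_t\mid\text{past}]$ its compensator. We use two standard facts:

- **(F1)** $P(\sum\xi_t\ge\alpha)\le P(\mathsf C>\beta)+\beta/\alpha$ for $\alpha,\beta>0$. To see this, stop just before the compensator exceeds $\beta$.
- **(F2)** If $\xi_t\le2$, then $\sum\xi_t\le(1+\eta)\mathsf C+20(\log n)^2$ with probability at least $1-n^{-5}$. This follows from the exponential supermartingale with parameter $\eta/4$.

**Step 1: growth of the forest.** Whp every node has at most $C\log n$ links, so $|V|\le Cm\log n$. Let $\mathcal T_i(z)$ be the set of descendants of $z$ exactly $i$ generations below it. Let $\mathcal T_i^s(z)$ consist of its first $\lfloor s\rfloor$ members in order of discovery, or of all its members if there are fewer. Let $\chi(v)$ be the number of collisions at $v$.

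Let $\mathcal T$ be one of these sets. Membership in $\mathcal T$ is decided when a node is first touched, so $\sum_{v\in\mathcal T}\chi(v)$ has compensator at most $4\rho|V||\mathcal T|$. By (F2), whp for all $z$ and all $i\le h$,
$$\sum_{v\in\mathcal T}\chi(v)\le C(\log n)^2\Big(1+\frac mn|\mathcal T|\Big). \tag{9}$$
The same bound holds for the number of members of $\mathcal T$ that are sampled while touched but unseen, because its compensator is at most $m|\mathcal T|/(n-|V|)$.

Let $q_i$ be the number of sampled nodes in $\mathcal T_i(z)$. By (F2),
$$|\mathcal T_{i+1}(z)|\le2(1+\eta)Dq_i+20(\log n)^2,$$
and at most $(1+\eta)Dq_i+20(\log n)^2$ of these nodes have a positive parent link. A node with a negative parent link is sampled only if it lies on a collision or is picked while unseen. Hence $q_{i+1}\le(1+2\eta)Dq_i+C(\log n)^2$. Since $q_0\le1$ and $D\ge2$, whp
$$|\mathcal T_i(z)|\lesssim D^i\qquad\text{for all }z\text{ and all }i\le h. \tag{10}$$

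**Step 2: collisions do not cluster.** Fix an integer $J$, depending only on $\theta$ and $\kappa$, with $2\kappa aJ\ge1$. Put $i_0=\lceil(\log\log n)^2\rceil$ and $l_0=J(2i_0+1)$. We claim that whp no path of length at most $l_0$ contains $J$ collisions.

At any time, let $V_j$ be the set of touched nodes from which there starts a recorded path of length at most $l_0$ with exactly $j$ collisions. These sets increase with time, and $V_0$ is the set of touched nodes. Call a collision *$j$-critical* if, just before it is found, its endpoints lie in $V_{j'}$ and $V_{j''}$ for some $j'+j''=j-1$.

On a path of length at most $l_0$ with $j\ge1$ collisions, the last collision found is $j$-critical. Indeed, tree links only attach new leaves, so the forest path between two touched nodes is already present.

Balls of radius $l_0$ contain $n^{o(1)}$ nodes. So $|V_j|$ is at most $n^{o(1)}$ times the number of $j$-critical collisions. That number has compensator at most $4\rho\sum_{j'+j''=j-1}|V_{j'}||V_{j''}|$. By (F1) and induction, whp $|V_j|\le n^{o(1)}m(m/n)^j$ for all $j\le J$. Thus $V_J$ is empty, which proves the claim.

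**Step 3: the total weight of paths.** Call a node *heavy* once it has more than $s$ descendants within $h$ generations, counting itself. A heavy node stays heavy. Call a forest path *admissible* if at some time it was present and contained no node that was heavy at that time.

Removing the collisions from a path of $H$ leaves forest segments, possibly of length zero. Let $W$ be the total weight of the oriented paths all of whose segments are admissible. We show that on the events of Steps 1 and 2,
$$W\lesssim\epsilon n. \tag{11}$$

Let $\Sigma_{uv}=\omega^{l}$ if $u$ and $v$ are joined by an admissible forest path of length $l$, and let $\Sigma_{uv}=0$ otherwise. Let $\Sigma'$ retain only the entries with $l>2i_0$. Define matrices $F_i$ on $V$ by $F_i(v,z)=\omega^i1\{v\in\mathcal T_i^s(z)\}$. Splitting a forest path at its highest node gives, entrywise,
$$\Sigma\le\sum_{0\le i,j\le h}F_iF_j^\top+n^{-10}\mathbf 1\mathbf 1^\top. \tag{12}$$
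The same bound holds for $\Sigma'$ with the sum restricted to $\max(i,j)>i_0$.

An *end* is a collision together with one of its endpoints. Let $Y$ be the end-by-node incidence matrix, so that $\|Y\|\lesssim1$. Let $\Pi$ be the permutation matrix that exchanges the two ends of each collision. The columns of $F_i$ have disjoint supports, and so do those of $YF_i$. By (8), (9) and (10),
$$\|YF_i\|^2=\omega^{2i}\max_z\sum_{v\in\mathcal T_i^s(z)}\chi(v)\lesssim\vartheta^{2i}+\epsilon,$$
$$\|F_i^\top\mathbf 1\|_2^2=\omega^{2i}\sum_z|\mathcal T_i^s(z)|^2\lesssim|V|\,s^{1-\nu}\lesssim\epsilon n.$$
Since $\vartheta^{2i_0}\le\epsilon$, (12) yields, for some $\beta=(\log n)^C$,
$$\mathbf 1^\top\Sigma\mathbf 1\le\beta\epsilon n,\qquad\|Y\Sigma\mathbf 1\|_2^2\le\beta\epsilon n,\qquad\|Y\Sigma Y^\top\|\le\beta,\qquad\|Y\Sigma'Y^\top\|\le\beta\sqrt\epsilon .$$

Paths without collisions contribute $\mathbf 1^\top\Sigma\mathbf 1$ to $W$. A path with $j\ge1$ collisions has $j-1$ inner segments. By Step 2, at least $\lfloor(j-1)/J\rfloor$ of them are longer than $2i_0$. For each choice of the long segments, the total weight is at most
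$$\Lambda^j\,(Y\Sigma\mathbf 1)^\top\,\Pi K_1\Pi\cdots K_{j-1}\Pi\,(Y\Sigma\mathbf 1),$$
where $K_i=Y\Sigma'Y^\top$ for a long segment and $K_i=Y\Sigma Y^\top$ otherwise. Hence
$$W\le\beta\epsilon n\Big(1+\Lambda\sum_{j\ge1}(2\Lambda\beta)^{j-1}\epsilon^{\lfloor(j-1)/J\rfloor/2}\Big).$$
Take $C_0$ so large that $(2\Lambda\beta)^J\sqrt\epsilon\le1/2$. This proves (11).

**Step 4: cycles.** Consider a cycle of $H$ that contains no node that is heavy at the end. Its last link to be found is a collision. Just before that time, the rest of the cycle was a path with no heavy node.

When a pair $uv$ is inspected, let $\xi_t=0$ if it is not a link. If it is a link, let $\xi_t$ be $\Lambda$ times the total weight of the previously recorded paths from $u$ to $v$ with no currently heavy node. The cycles under consideration have total weight at most $\sum\xi_t$. Each pair is inspected at most once, so the compensator is at most $4\rho\Lambda W$. By (11) this is whp $\lesssim\epsilon$. By (F1), whp these cycles have total weight at most one.

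Each node has at most $h+1$ ancestors within $h$ generations, counting itself. So there are at most $(h+1)|V|/s$ heavy nodes, and the number $g$ of links that meet them satisfies $g\lesssim m/s$.

A set $S$ with $\partial S=\emptyset$ is an edge-disjoint union of cycles. It therefore decomposes into a subset of those $g$ links, at most $g$ paths with no heavy node, and a set of cycles with no heavy node. It follows that
$$\Gamma\le e\,(1+\Lambda)^g(1+W)^g .$$
By (8) and (11), $\log\Gamma\le1+\epsilon\delta^{-2}(\log n)^C\le\log G$. ∎

### S5. Proof of Theorem 3

Take $\vartheta=\theta^2$. For a fixed graph $H$, the terms of (7) are orthogonal under $\mathbb Q$. This fails when $H$ is chosen after looking at the signs. The next lemma is the substitute.

**Lemma 2.** *For every design, $E_{\mathbb Q}\big[(Z(\eta)^2/\Gamma)^\lambda\big]\le2$.*

*Proof.* Put $t_e=\theta+\eta c_e$, so that $t_e^2\le\omega/(1+\eta)<1$. For a set $I$ of nodes, define the following sums over sets $S$ of currently recorded links:
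$$Z_I=\sum_{\partial S=I}\prod_{e\in S}t_ey_e,\qquad\Gamma_I=\sum_{\partial S=I}\prod_{e\in S}w_e .$$
Let $R_I=Z_I^2/\Gamma_I$, with $0/0=0$, and let $\Psi=\sum_IR_I^\lambda$. Initially $\Psi=1$. A new link $e=\{u,v\}$ changes the sums to
$$Z_I'=Z_I+t_ey_eZ_{I\triangle e},\qquad\Gamma_I'=\Gamma_I+w_e\Gamma_{I\triangle e}.$$

Suppose that $e$ is a tree link with new node $v$. If $v\notin I$, then $R'_I=R_I$. If $v\in I$, then $Z_I=\Gamma_I=0$, so $R_I'\le R_{I\triangle e}/(1+\eta)$. Hence $\Psi'\le\{1+(1+\eta)^{-\lambda}\}\Psi$.

Suppose that $e$ is a collision. Given the past and the colour, $y_e$ is uniform under $\mathbb Q$. Bonami's two-point inequality [16] states that $E(\alpha+\beta y)^{2\lambda}\le\{\alpha^2+(2\lambda-1)\beta^2\}^\lambda$ for real $\alpha,\beta$ and a uniform sign $y$. Since $\Lambda=4\lambda$,
$$E(R_I')^\lambda\le\left(\frac{\Gamma_IR_I+\Lambda\Gamma_{I\triangle e}\,R_{I\triangle e}/2}{\Gamma_I+\Lambda\Gamma_{I\triangle e}}\right)^{\lambda}\le R_I^\lambda+2^{-\lambda}R_{I\triangle e}^\lambda .$$
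The second inequality holds because a weighted mean of two numbers is at most their maximum. Summing over $I$ gives $E\Psi'\le(1+2^{-\lambda})\Psi$.

At most $n^2$ pairs are inspected, so at the end $E_{\mathbb Q}\Psi\le\{1+(1+\eta)^{-\lambda}\}^{n^2}\le2$. The lemma follows from the term $I=\emptyset$. ∎

Lemma 2 gives
$$\mathbb P_\eta\big(Z(\eta)>G,\ \Gamma\le G\big)\le G^{1-2\lambda}E_{\mathbb Q}\big[Z(\eta)^{2\lambda}1\{\Gamma\le G\}\big]\le2G^{1-\lambda}\to0 .$$
Together with Lemma 1, this shows that $Z(\eta)\le G$ whp under $\mathbb P_\eta$.

We now use blinding. Let $O$ be the record with the colours erased. The design ignores the colours, so under $\mathbb Q$ they are independent and uniform given $O$. Expression (7) is multilinear in the colours, and its average over them is $Z(0)$. This has three consequences.

1. The law of $O$ has density $Z(0)$ under every $\mathbb P_x$.
2. Given $O$, the colours have density $f_x=Z(x)/Z(0)$ with respect to the uniform law $\pi$. In particular $f_0=1$.
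3. Put $\tau=\delta/\eta$. Let $\mathsf N_\tau$ be the channel that independently keeps each colour with probability $\tau$ and otherwise redraws it uniformly. Then $\mathsf N_\tau$ maps the law $f_\eta\pi$ to the law $f_\delta\pi$.

The strong data processing inequality of Ahlswede and Gács [17] states that, for every law $\mu$ on a cube $\{\pm1\}^j$ of any dimension,
$$\mathrm{KL}(\mu\mathsf N_\tau\,\|\,\pi)\le\tau^2\,\mathrm{KL}(\mu\,\|\,\pi). \tag{13}$$

By the first consequence, $\mathbb P_\eta(Z(0)<1/n)\le1/n$. Hence $p_O=\mathbb P_\eta(f_\eta>nG\mid O)$ has mean $o(1)$.

When $p_O\le1/2$, let $\mu$ be the law $f_\eta\pi$ conditioned on $\{f_\eta\le nG\}$. It is within $p_O$ of $f_\eta\pi$ in total variation, and $\mathrm{KL}(\mu\|\pi)\le\log(2nG)$. By (13) and Pinsker's inequality,
$$\mathrm{TV}(f_\delta\pi,\pi)\le2p_O+\tau\sqrt{\log(2nG)} .$$
This bound holds trivially when $p_O>1/2$. Moreover,
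$$\tau^2\log(2nG)\le C\delta^2(\log n)^3+\sqrt\epsilon\,(\log n)^2\to0 .$$
Averaging over $O$ shows that the records under $\mathbb P_\delta$ and $\mathbb P_0$ are at total variation distance $o(1)$. The argument applies to every sequence of blinded designs, so the convergence is uniform. ∎

### S6. Proof of Theorem 4

Take $\vartheta=\theta$, so that $\omega=\theta+5\eta$. We enlarge the experiment once more. Each link is independently *live* with probability $\omega$. The sign of a live link has mean $(\theta+xc_e)\sigma_u\sigma_v/\omega$, and the sign of any other link is uniform. These marks are added to the record but are hidden from the design. Erasing them gives back $\mathbb P_x$. Under $\mathbb Q$, the marks are independent given the unmarked record.

Let $q$ be the dimension of the cycle space of the recorded live links. There are then $2^q$ live sets $S$ with $\partial S=\emptyset$. The likelihood ratio of the marked record is
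$$\tilde Z(x)=\sum_{S\text{ live},\ \partial S=\emptyset}\ \prod_{e\in S}\frac{(\theta+xc_e)y_e}{\omega}\le2^q .$$

**Step 1: $q$ is small.** Every cycle contains a collision, so at least $q$ collisions lie on live cycles. Each of them belongs to exactly half of the $2^q$ sets $S$. Write $j(S)$ for the number of collisions in $S$. By Jensen's inequality, $\sum_S4^{j(S)}\ge2^q4^{q/2}=4^q$.

Averaging over the marks and using $4\omega\le\Lambda$ gives $E_{\mathbb Q}[4^q\mid\text{unmarked record}]\le\Gamma$. Put $q_0=\lceil2\log G+\log n\rceil$. Then
$$\mathbb P_x(q\ge q_0,\ \Gamma\le G)\le E_{\mathbb Q}\big[2^q\,1\{q\ge q_0,\ \Gamma\le G\}\big]\le2^{-q_0}G\to0 .$$
By Lemma 1, $q<q_0$ whp under both $\mathbb P_0$ and $\mathbb P_\delta$. We may therefore stop the record when $q$ reaches $q_0$, at a cost of $o(1)$ in total variation. The stopped record has a likelihood ratio of the same form, which we still call $\tilde Z(x)$.

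**Step 2: the Fisher information.** Repeatedly delete nodes of degree at most one from the live graph. What remains splits into at most $3q_0$ paths or closed paths $\gamma$ whose inner nodes have degree two. Let $u_\gamma,v_\gamma$ be the ends of $\gamma$, and let $y_\gamma$ be the product of its signs. Averaging over all other labels gives
$$\tilde Z(x)=E_\sigma\prod_\gamma\big\{1+t_\gamma(x)\,y_\gamma\sigma_{u_\gamma}\sigma_{v_\gamma}\big\},\qquad t_\gamma(x)=\prod_{e\in\gamma}\frac{\theta+xc_e}{\omega}.$$

For $0\le x\le\delta$, each factor of $t_\gamma$ lies in $(0,1-\eta]$. Whatever the length of $\gamma$, we therefore have $|t_\gamma|\le1-\eta$, $|t_\gamma'|\le C/\eta$ and $|t_\gamma''|\le C/\eta^2$. So the logarithm of each factor in braces has second derivative at least $-C\eta^{-4}$.

A sum of log-convex functions is log-convex. Applying this after multiplication by $\exp(Cq_0\eta^{-4}x^2)$ gives $(\log\tilde Z)''\ge-Cq_0\eta^{-4}$.

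The stopped record takes finitely many values, and $\tilde Z$ is a positive polynomial on $[0,\delta]$. Its Fisher information is thus
$$\mathcal I(x)=-E_{\mathbb P_x}(\log\tilde Z)''(x)\le Cq_0\eta^{-4}.$$
By Cauchy–Schwarz, the total variation distance between the stopped records under $\mathbb P_0$ and $\mathbb P_\delta$ is at most $\frac12\int_0^\delta\sqrt{\mathcal I(x)}\,dx$. The square of this bound is at most
$$C\delta^2q_0(\log n)^4\le C\delta^2(\log n)^5+C\sqrt\epsilon\,(\log n)^4\to0. \qquad ∎$$
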